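\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\OU}{\mathcal{O}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\bw}{\bar w}
\DeclareMathOperator{\Tr}{Tr}

\title{Fast Equilibrium in Deep Normalized Networks:\\ A Cutoff on the Intrinsic Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{lla} conjectured that a normalized network, trained by SGD with learning rate $\eta$ and weight decay $\lambda$, forgets its history in $O(1/\lambda_e)$ steps, where $\lambda_e=\eta\lambda$. Existing proofs assume a structure for the minima, work within one basin, and let $\lambda_e\to0$ for a fixed network. We prove the conjecture, and find the sharp mixing time, for wide batch-normalized networks of any fixed depth, with no assumption on the landscape. We work in the SDE model, with mini-batch noise plus a full-rank anisotropic component. (a) Runs with different schedules and initializations, including deterministic and pre-trained hidden layers, reach a common equilibrium in total variation. (b) From a fixed initialization, the $P$ weights undergo a \emph{cutoff}: their distance to equilibrium falls from $1$ to $0$ at time $(\log P)/(2\lambda_e)$. This time does not depend on the data, the activation or the shape of the noise. (c) From a Gaussian initialization matched to the noise, predictions mix much earlier, in $O(\lambda_e^{-1}\log\log P)$ steps. (d) An early large learning rate leaves the equilibrium unchanged and reaches it faster by an unbounded factor.
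\end{abstract}

\section{Introduction}

Consider SGD with weight decay,
\[
w_{t+1}\gets(1-\eta\lambda)w_t-\eta\nabla\Loss(w_t;\mathcal B_t),
\]
on a network whose loss is invariant to rescaling of $w$, as happens with Batch Normalization (BN) \citep{bn}. \citet{lla} observed that such a network settles into an equilibrium determined by the \emph{intrinsic learning rate} $\lambda_e=\eta\lambda$, whatever happened earlier in training. Their Fast Equilibrium Conjecture, stated for a stochastic differential equation (SDE) that models SGD, says that the outputs of two runs become close in total variation after $O(1/\lambda_e)$ steps. Its strong form says that they stay close under fine-tuning. They left open which initial distributions should be allowed.

The conjecture is a claim about neural networks in particular. On a general nonconvex loss, mixing can take time exponential in the inverse temperature \citep{shi}. Yet the known proofs do not use the network. They assume a favorable geometry for the minima, and their constants depend on that geometry in an uncontrolled way. They do not show that independent initializations of a deep network share an equilibrium, or that the constant in $O(1/\lambda_e)$ is smaller than exponential in the number of weights.

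We answer both questions for wide networks with full-rank gradient noise.

\begin{theorem}[Informal]
Train a wide normalized network with $P$ weights at intrinsic learning rate $\lambda_e$, with the weight norm at its equilibrium value. Start from any hidden layers with controlled spectral norms and linearly independent features, and from a small or random output layer. The distribution of the weights reaches an equilibrium that is independent of the start at time
\[
t=\frac{\frac12\log P+O(\log\log P)}{\lambda_e},
\]
and is nearly singular to that equilibrium before this time.
\end{theorem}

\paragraph{Our contributions.}
\begin{enumerate}
\item We bound the total variation distance to equilibrium along an arbitrary step schedule (Theorem~\ref{thm:main}). This proves the conjecture for our networks under an explicit condition on the initial distribution, and proves its strong form when the initial norms agree (Corollary~\ref{cor:conj}). The bound is uniform in $\lambda_e$, which may be as large as the inverse width.
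\item We prove a matching lower bound, which gives the cutoff (Theorem~\ref{thm:cutoff}). We also separate mixing in function space from mixing in parameter space (Theorem~\ref{thm:function}).
\item We prove the explanation of Step Decay that \citet{lla} proposed: passing through a larger learning rate is a faster route to the same equilibrium (Corollary~\ref{cor:step}).
\end{enumerate}
We do not settle the conjecture in every setting. We use smooth activations, squared loss, a fixed dataset and large width. Most importantly, the noise must have a full-rank component.

\section{Related Works}

\paragraph{Fast equilibrium.} \citet{ww} treat losses with nondegenerate critical points. \citet{lwy} assume nondegenerate noise and a connected, compact, analytic manifold of minimizers. Building on \citet{katz} and \citet{lwa}, they show that the limiting diffusion on this manifold mixes. \citet{lww} weaken the geometric assumptions and allow several basins, showing that a trajectory stays in its initial basin for exponential time. These works cover more general losses and noise fields than we do. They are asymptotic for a fixed network and give no dependence on its size.

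\paragraph{Wide networks with noise.} Neural tangent kernel theory \citep{jacot} describes training near initialization. Our Hessian estimate follows the idea of \citet{liu}. \citet{avidan} use path integrals at infinite width to describe a slow diffusive phase of Langevin training, in which the weights have Ornstein--Uhlenbeck statistics while the data stay fitted. That picture underlies our Lemma~\ref{lem:track}. \citet{hron} show that a reparametrized Bayesian weight posterior is asymptotically Gaussian. \citet{tsipory} prove that Langevin dynamics on deep networks reaches a loss floor without confining the weights near initialization. These works concern isotropic noise or its Gibbs measure. Our process is in general non-reversible and has no explicit invariant law.

\paragraph{Coupling and cutoff.} We use coupling by change of measure \citep{atw,fyw}. The cutoff phenomenon is surveyed by \citet{diaconis}. Without a loss and with isotropic noise, our process is Brownian motion on a sphere, whose cutoff is due to \citet{saloff}. We show that the cutoff time survives the constraint of fitting the data.

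\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. The total variation distance $\dTV$ between random variables means that between their laws. Fix a depth $L\ge1$, inputs $X\in\R^{d\times n}$, labels $y\in\R^n$, a map $\varphi$ as below, and a constant $D\ge1$. Constants $C$ depend only on these. The width $m$ is assumed large in terms of them, and $c=1/400$.

\paragraph{Normalized networks.} Let $\theta=(W_1,\dots,W_L,a)\in\R^P$, where $W_1\in\R^{m\times d}$, $W_l\in\R^{m\times m}$ for $l\ge2$, and $a\in\R^m$. Put $H_0=\sqrt m\,X$ and
\begin{equation}\label{eq:net}
z_l=\frac{W_lH_{l-1}}{\sqrt m},\qquad H_l=\varphi(z_l),\qquad F_0(\theta)=\frac{H_L^\top a}{\sqrt m},\qquad K(\theta)=\frac{H_L^\top H_L}{m}.
\end{equation}
The map $\varphi:\R^n\to\R^n$ acts on each row, that is, on the $n$ pre-activations of one neuron.

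\begin{assumption}\label{as:net}
The map $\varphi$ is smooth, with bounded derivatives of orders one to three. The $n$ components of $v\mapsto\varphi(X^\top v)$ are linearly independent functions on $\R^d$.
\end{assumption}

Appendix~\ref{app:bn} checks this for BN with the usual smooth activations. The network and its loss are
\[
F(w)=F_0(\sqrt P\,w/|w|),\qquad \Loss(w)=\tfrac12|F(w)-y|^2 .
\]
They are scale-invariant. Predictions on any test input are functions of the direction $\bw=w/|w|$. At $\theta=\sqrt P\,\bw$, let $r=F(\theta)-y$ be the residual, $J\in\R^{n\times P}$ the Jacobian of $F$, and $\Pi=I-\theta\theta^\top/P$. Scale invariance gives $J\theta=0$.

\paragraph{Approximating SGD by an SDE.} Let $\Sigma_{\bw}$ be the covariance of the gradient noise and let $\gamma_t=(|w_t|^2/\eta)^2$. The SDE of \citet[Section 5.1]{lla} is
\begin{align}
\dd\bw_t&=-\gamma_t^{-1/2}\big(\nabla\Loss(\bw_t)\,\dd t+\Sigma_{\bw_t}^{1/2}\dd B_t\big)-\frac{\Tr\Sigma_{\bw_t}}{2\gamma_t}\,\bw_t\,\dd t,\label{eq:sde}\\
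\dot\gamma_t&=-4\lambda_e\gamma_t+2\Tr\Sigma_{\bw_t}.\label{eq:gamma}
\end{align}
Time $t$ counts steps. They find the trace to be nearly constant in experiments, and we take it to be a constant $\sigma^2$.

\begin{assumption}\label{as:noise}
We have $\Sigma_{\bw}=(\sigma^2/P)M(\theta)$, where
\[
M=\alpha^2\big(\Pi\Gamma\Pi+J^\top S(r)S(r)^\top J\big)
\]
and the scalar $\alpha(\theta)>0$ is chosen so that $\Tr M=P$. The matrix $\Gamma$ is block diagonal with one block per layer, $I/D\preceq\Gamma\preceq DI$, and $\Tr\Gamma=P$. The matrix-valued function $S$ is $D$-Lipschitz, with $|S(0)|\le D$.
\end{assumption}

The second term has exactly the form of mini-batch noise, with or without label noise. The first is the full-rank component. Its variance per direction may be any fixed fraction of that of the mini-batch noise (Appendix~\ref{app:bn}), though at large width it carries most of the trace.

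\paragraph{Initializations.} A \emph{run} has a piecewise constant schedule $(\eta,\lambda)$, a deterministic initial norm, and initial direction $u/|u|$ with $u\sim\mu$.

\begin{definition}\label{def:adm}
The law $\mu$ of $u=(W_1,\dots,W_L,a_1+a_2)$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item The vector $a_2$ is a centered Gaussian with covariance at most $DI$ (possibly zero), independent of $(W_1,\dots,W_L,a_1)$.
\item $\E|u|^2\le4P$, and with probability at least $1-1/m$,
\[
\max_l\|W_l\|\le D\sqrt m,\qquad K(u)\succeq I/D,\qquad |a_1|\le D,\qquad \big||u|-\sqrt P\big|\le\log m .
\]
\end{enumerate}
\end{definition}

For large $D$, both $\Normal(0,I)$ and $\Normal(0,\Gamma)$ are admissible, by Lemma~\ref{lem:rank}. The hidden layers need not be random, and they may contain features learned on another task. The condition on $K$ rules out dead networks. Under it, a head $a_1$ of bounded norm can already produce any bounded vector of training outputs.

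Let $\Wass(\mu)$ be the quadratic Wasserstein distance from $\mu$ to $\Normal(0,\Gamma)$. Every admissible law has $\Wass(\mu)\le3\sqrt P$.

\section{Apparent Obstacles to Fast Mixing}\label{sec:obstacles}

\paragraph{Mini-batch noise alone can vanish.} With clean labels and no other noise, both the gradient and its noise are zero at an interpolating point. The direction then never moves. Some nondegeneracy of the noise is therefore necessary in the SDE.

\paragraph{Training is not lazy.} In time $1/\lambda_e$ the weights turn through an angle of order one. Estimates near the initialization are of no use on this time scale.

\paragraph{The loss is stiff and nonconvex.} At inverse temperature $b$, the residual has size $b^{-1/2}$. The indefinite part $b\sum_ir_i\nabla^2F_i$ of the Hessian of $b\Loss$ then grows like $\sqrt b$. For small $\lambda_e$ it overwhelms weight decay, so a direct convexity argument fails.

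Our proof follows the \emph{corrected point}
\begin{equation}\label{eq:Phi}
\Phi(\theta)=\theta-J^+r,\qquad J^+=J^\top(JJ^\top)^{-1},
\end{equation}
which is one Gauss--Newton step from $\theta$. It is an explicit first-order substitute for the limit map of \citet{katz}. The correction cancels the stiff drift and the mini-batch noise together. We show that it stays within $O(\log^2m)$ of an Ornstein--Uhlenbeck path that ignores the data, and that the corrected points of two nearby runs contract at the rate of weight decay. A steering argument then makes the runs meet exactly.

\section{Mixing of the SDE on Deep Normalized Networks}\label{sec:results}

\subsection{The SDE on its intrinsic clock}

Define the \emph{intrinsic clock} and the inverse temperature by
\[
s(t)=\int_0^t\frac{\sigma^2}{2\gamma_{t'}}\,\dd t',\qquad b=\frac{2P\sqrt{\gamma}}{\sigma^2}.
\]
Both are deterministic, by \eqref{eq:gamma}. On this clock, \eqref{eq:sde} for $\theta=\sqrt P\,\bw$ has the same law as
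\begin{equation}\label{eq:main}
\dd\theta=-b(s)J^\top r\,\dd s-\theta\,\dd s+\sqrt2\,A\,\dd\widehat B,\qquad A=\alpha\,[\,\Pi\Gamma^{1/2},\ J^\top S(r)\,],
\end{equation}
where $\widehat B=(B,B^\circ)$ is a standard Brownian motion with $B\in\R^P$. The coefficients are Lipschitz on the sphere, so the equation has a unique strong solution.

In a phase with intrinsic learning rate $\lambda_e$ that starts at $t_0$, put $\gamma_*=\sigma^2/(2\lambda_e)$, and let $b_*$ be the corresponding value of $b$. Then
\begin{equation}\label{eq:clock}
\gamma_t-\gamma_*=(\gamma_{t_0}-\gamma_*)e^{-4\lambda_e(t-t_0)},\qquad s(t)-s(t_0)=\lambda_e(t-t_0)+\tfrac14\log\frac{\gamma_t}{\gamma_{t_0}}.
\end{equation}
We assume throughout that $b_*$ and all values of $b$ along a run lie in
\begin{equation}\label{eq:range}
[\sqrt m,\ \exp(m^{c})].
\end{equation}
In the scaling of Appendix~\ref{app:bn}, $b_*$ is of order $\lambda_e^{-1/2}$. Thus $\lambda_e$ may be as large as $1/m$, or exponentially small in a power of $m$.

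\subsection{The mixing time in parameter space and in function space}

All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Fast equilibrium]\label{thm:main}
Under Assumptions~\ref{as:net} and~\ref{as:noise}, for each $\lambda_e$ there is a distribution $\nu$ on directions with the following property. Take any run with admissible $\mu$. Let $t$ lie in a phase that starts at $t_0$ and has intrinsic learning rate $\lambda_e$. If $s(t)\le m^{2c}$, then
\begin{equation}\label{eq:bound}
\dTV(\bw_t,\nu)\le C(\log m)^2\big(1+\Wass(\mu)\big)e^{-s(t)}+C\max\Big\{1,\frac{\gamma_{t_0}}{\gamma_*}\Big\}^{1/2}e^{-2\lambda_e(t-t_0)}+m^{-c}.
\end{equation}
The equilibrium fits the data: $\nu(\Loss>x/b_*)\le C/x+m^{-c}$ for all $x>0$.
\end{theorem}

The first term measures memory of the initial direction, and every phase of training helps to erase it. The second measures the distance of the effective learning rate from its equilibrium value. We do not claim that $\nu$ is the exact invariant law, and the conjecture does not require this.

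\begin{corollary}[Fast Equilibrium Conjecture]\label{cor:conj}
Take two runs with admissible initial laws and constant schedules that have the same $\lambda_e$. Let
\[
T=\frac1{\lambda_e}\Big(\frac12\log P+3\log\log m+\frac14\log\frac{\max\{\gamma_0,\gamma_0',\gamma_*\}}{\gamma_*}\Big).
\]
For every $t\ge T$,
\[
\dTV(\bw_t,\bw_t')\le\frac{Ce^{-\lambda_e(t-T)}}{\log m}+3m^{-c}.
\]
The same bound holds for the joint law of the outputs on all inputs. If the runs share $\eta$, $\lambda$ and the initial norm, it also holds after any common fine-tuning schedule.
\end{corollary}

For the next two theorems, take a constant schedule with $\gamma_0=\gamma_*$, so that $s(t)=\lambda_et$. Write $\bw_t^u$ for the run started from the fixed vector $u$.

\begin{theorem}[Cutoff]\label{thm:cutoff}
Let $\mu$ be admissible, possibly a point mass. As $m\to\infty$, in probability over $u\sim\mu$,
\[
\dTV(\bw^u_t,\nu)\longrightarrow
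\begin{cases}
1,& \lambda_et\le\frac12\log P-3\log\log m,\\[2pt]
0,& \frac12\log P+3\log\log m\le\lambda_et\le m^{2c}.
\end{cases}
\]
Here $t$ and $\lambda_e$ may depend on $m$ in any way consistent with \eqref{eq:range}.
\end{theorem}

\begin{theorem}[Function space mixes first]\label{thm:function}
Let $u\sim\Normal(0,\Gamma)$. Let $\chi$ be any measurable function of the direction that takes $k$ values and does not depend on $u$. For $\lambda_et\le m^{2c}$,
\[
\E_u\,\dTV\big(\chi(\bw^u_t),\ \nu\circ\chi^{-1}\big)\le k\big(C(\log m)^2e^{-\lambda_et}+m^{-c}\big).
\]
\end{theorem}

For example, $\chi$ can be the predicted label of a test input. This is the statistic that \citet{lla} measure, including in their experiment with a fixed initial point. It has equilibrated by time $3\lambda_e^{-1}\log\log m$, when the law of the weights is still nearly singular to $\nu$.

\subsection{What an early large learning rate does}

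By Theorem~\ref{thm:main}, an early large learning rate has no lasting effect on the distribution of the trained network. It does change the time needed to get there.

\begin{corollary}[Step Decay]\label{cor:step}
In the setting of Theorem~\ref{thm:cutoff}, keep the initial weights and $\lambda$. Multiply $\eta$ by $\log P$ for the first $1/\lambda_e$ steps, and then restore it. If $b_*\ge\sqrt m\log P$, then $\dTV(\bw^u_t,\nu)\to0$ in probability at time $t=(1+\log\log P)/\lambda_e$.
\end{corollary}

The constant schedule needs $(\frac12-o(1))\lambda_e^{-1}\log P$ steps. A single decay therefore saves a factor of order $\log P/\log\log P$. \citet{lla} proved a speed-up of this kind for the weight norm. Corollary~\ref{cor:step} gives it for the whole distribution of the network.

\section{Conclusion and Open Questions}

For wide normalized networks with full-rank noise, the intrinsic learning rate is the exact rate at which training forgets. Their nonconvexity does not affect the mixing time to leading order.

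Three extensions remain open. The first is to derive the full-rank noise from data augmentation or dropout, where it would depend on the weights. The second is to let the dataset grow with the width, so that the data can reshape the hidden layers at equilibrium. The third is to treat ReLU and the discrete iterates. We have not optimized the exponent $c$ or the required width.

\appendix

\section{Batch Normalization and Mini-Batch Noise}\label{app:bn}

\paragraph{Batch Normalization.} Partition the data into fixed batches of size at least three. For $i$ in batch $\mathcal B$, let
\[
\varphi(z)_i=\psi(v_i),\qquad v_i=\frac{z_i-\mathrm{mean}_{\mathcal B}(z)}{\sqrt{\mathrm{var}_{\mathcal B}(z)+\epsilon_0}},
\]
where $\epsilon_0>0$ and $\psi$ is softplus, tanh, GELU or SiLU. The derivatives of $\varphi$ are bounded. The network $F(w)$ is the BN network with weights $w$, stabilizer $\epsilon_0|w|^2/P$, and head divided by $|w|/\sqrt P$. Tying the stabilizer to the norm makes scale invariance exact.

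Suppose the inputs are linearly independent and $\sum_ic_i\psi(v_i)\equiv0$. Every small $v$ with zero sum in each batch is attained. For distinct $i,j,k$ in one batch, set $v_j=x$, $v_k=x'$, $v_i=-x-x'$, and all other entries to zero. Differentiating in $x$ and $x'$ gives $c_i\psi''(-x-x')=0$, so $c_i=0$. This verifies Assumption~\ref{as:net}.

\paragraph{Weight normalization alone.} Let $\varphi$ apply $\psi$ entrywise. It now suffices that the inputs $x_i$ are nonzero and pairwise non-parallel. For each $j\ne i$, differentiate $\sum_kc_k\psi(v\cdot x_k)\equiv0$ along a direction orthogonal to $x_j$ but not to $x_i$. This gives $c_i\psi^{(n-1)}\equiv0$, and $\psi$ is not a polynomial.

\paragraph{The noise.} A mini-batch gradient at $\theta$ is $J^\top D_{\mathcal B}(r-\zeta)$. Here $D_{\mathcal B}$ is a random diagonal matrix with mean $I$, and $\zeta$ is independent centered label noise, possibly zero. Its covariance is $J^\top S_0(r)S_0(r)^\top J$, where $S_0$ is affine in $r$. Indeed, take one column $\Pr(\mathcal B)^{1/2}(D_{\mathcal B}-I)r$ for each batch, and constant columns for the label noise.

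Add a component $\epsilon_1\Pi\Gamma\Pi$ for any fixed $\epsilon_1>0$, and rescale to constant trace. The rescaling factor is $1+O((1+|r|^2)/P)$ in the region that the run visits. Covariances at $\bw$ are $P$ times those at $\theta$. We obtain Assumption~\ref{as:noise} with $S=S_0/\sqrt{\epsilon_1}$ and $\sigma^2=\epsilon_1P^2$, so that $b_*=\sqrt{2/(\epsilon_1\lambda_e)}$.

\section{Derivations and Proofs}\label{app:proofs}

Put
\[
\Lambda=\log m,\qquad R=m^{1/100},\qquad \delta=R^2/\sqrt m,\qquad \epsilon_m=m^{-1/8},
\]
so that $m^c=R^{1/4}$. Let $\Delta_\Gamma=\Tr(\Gamma\nabla^2)$ and $\OU=\Delta_\Gamma-\theta\cdot\nabla$.

We repeatedly use two consequences of It\^o's formula and optional stopping. Suppose $Z\ge0$ is continuous and has drift at most $-pZ+q$ before a stopping time $\zeta$, where $p,q\ge0$. Then
\begin{equation}\label{eq:stop}
\E[Z_s;s<\zeta]\le e^{-ps}\E Z_0+q\int_0^se^{-px}\dd x,\qquad
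\Pr\Big(\sup_{x\le s\wedge\zeta}Z_x\ge R\Big)\le\frac{\E Z_0+qs}{R}.
\end{equation}
Paths that are stopped at the initial time are discarded, and their probability is counted separately.

\subsection{Deterministic estimates for the network}

Write $W_{L+1}=a^\top$ and $z_{L+1}=F_0^\top$. For one output coordinate, let $G_l$ and $\widetilde G_l$ be its derivatives with respect to $H_l$ and $z_l$. A second subscript $j$ denotes a row. Define
\[
\beta(\theta)=1+\sqrt m\,\max|G_{l,j}|,
\]
where the maximum is over $1\le l\le L$, rows $j$, and output coordinates.

\begin{lemma}\label{lem:net}
Let $\theta,\theta'$ lie in the convex set $\{\max_{l\le L+1}\|W_l\|\le D'\sqrt m\}$, and let $\xi=\theta-\theta'$. With constants that also depend on $D'$:
\begin{enumerate}
\item[(a)] The derivatives of $F_0$ of orders one to three have operator norm at most $C$. Also $\|K(\theta)-K(\theta')\|\le C\max_l\|W_l-W_l'\|/\sqrt m$.
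\item[(b)] $\beta(\theta)\le C\beta(\theta')(1+|\xi|)$.
\item[(c)] $\|\nabla^2F_0\|\le C\beta/\sqrt m$ and $|\nabla^2F_0|\le C\beta$.
\item[(d)] $|\OU F_0(\theta)-\OU F_0(\theta')|\le C\beta(\theta')|\xi|$.
\item[(e)] For fixed hidden layers, each entry of $F_0$, $\OU F_0$ and $\sqrt m\,G_l$ is a linear function of $a$ with norm at most $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction, $|z_l|+|H_l|\le C\sqrt m$. A directional derivative satisfies
\[
\dot z_l=(\dot W_lH_{l-1}+W_l\dot H_{l-1})/\sqrt m,\qquad \dot H_l=D\varphi(z_l)\dot z_l .
\]
Hence $|\dot z_l|+|\dot H_l|\le C\max_k\|\dot W_k\|$, which gives the bound on $K$. A bounded multilinear map applied row by row is bounded in Frobenius norm. Differentiating twice more therefore bounds the second and third derivatives of $z_l$ and $H_l$ by $C$.

(b) Backpropagation reads $\widetilde G_{l,j}=D\varphi(z_{l,j})^\top G_{l,j}$ and $G_{l-1}=W_l^\top\widetilde G_l/\sqrt m$, starting from a coordinate vector $\widetilde G_{L+1}$. Thus $|G_l|+|\widetilde G_l|\le C$, and
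\[
|\widetilde G_l-\widetilde G_l'|\le C|G_l-G_l'|+\frac{C\beta(\theta')|\xi|}{\sqrt m},\qquad
|G_{l-1}-G_{l-1}'|\le C|\widetilde G_l-\widetilde G_l'|+\frac{C|\xi|}{\sqrt m}.
\]
Downward induction gives $|G_l-G_l'|\le C\beta(\theta')|\xi|/\sqrt m$.

(c) The second directional derivative of an output coordinate is
\[
\sum_{l\le L}\big\langle G_l,D^2\varphi(z_l)[\dot z_l,\dot z_l]\big\rangle+\frac2{\sqrt m}\sum_{l\le L+1}\big\langle\widetilde G_l,\dot W_l\dot H_{l-1}\big\rangle .
\]
This gives the operator bound. If $\dot W_lH_{l-1}=0$ for all $l$, then all $\dot z_l$ and $\dot H_l$ vanish. So the quadratic form vanishes on a subspace of codimension at most $(L+1)mn$, and its rank is at most $2(L+1)mn$. The Frobenius bound follows.

(d) Since $\Gamma$ is block diagonal and $H_{l-1}$ does not depend on $W_l$,
\begin{equation}\label{eq:ourec}
\OU z_l=-z_l+\frac{W_l\,\OU H_{l-1}}{\sqrt m},\qquad
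\OU H_{l,j}=D\varphi(z_{l,j})\,\OU z_{l,j}+D^2\varphi(z_{l,j}):\Xi_{l,j},
\end{equation}
where $\Xi_{l,j}=\nabla z_{l,j}\Gamma\nabla z_{l,j}^\top\in\R^{n\times n}$. By the proof of (a), $|\nabla z_{l,j}|+|\Xi_{l,j}|\le C$. Hence $|\OU z_l|+|\OU H_l|\le C\sqrt m$.

The full Jacobians satisfy, in Frobenius norm,
\[
|\nabla z_l-\nabla z_l'|\le C|\xi|+C|\nabla H_{l-1}-\nabla H'_{l-1}|,\qquad
|\nabla H_l-\nabla H_l'|\le C|\xi|+C|\nabla z_l-\nabla z'_l|.
\]
For the first inequality, the block of derivatives with respect to $W_l$ contributes $|H_{l-1}-H'_{l-1}|$. The second uses $\max_j|\nabla z_{l,j}|\le C$. It follows that $\sum_j|\Xi_{l,j}-\Xi_{l,j}'|^2\le C|\xi|^2$. Subtracting \eqref{eq:ourec} at the two points now gives
\begin{align*}
\OU z_l-\OU z_l'&=W_l'(\OU H_{l-1}-\OU H_{l-1}')/\sqrt m+O(|\xi|),\\
\OU H_l-\OU H_l'&=D\varphi(z_l')(\OU z_l-\OU z_l')+E_l+O(|\xi|),
\end{align*}
where the errors are in Frobenius norm and $E_{l,j}=(D\varphi(z_{l,j})-D\varphi(z'_{l,j}))\OU z_{l,j}$. This is the linearization of the network at $\theta'$, with source terms. The effect of a source on the output is its inner product with $G_l'$ or $\widetilde G_l'$. The error terms therefore contribute $O(|\xi|)$. By Cauchy--Schwarz,
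\[
|\langle G_l',E_l\rangle|\le\frac{C\beta(\theta')}{\sqrt m}\,|z_l-z_l'|\,|\OU z_l|\le C\beta(\theta')|\xi| .
\]

(e) We have $\OU F_0=(\OU H_L-H_L)^\top a/\sqrt m$, and $\|\partial H_L/\partial H_l\|\le C$.
\end{proof}

\subsection{The free path}

The \emph{free path} of a run is the Ornstein--Uhlenbeck process
\[
\dd U=-U\,\dd s+\sqrt2\,\Gamma^{1/2}\dd B,\qquad U_0=u,
\]
driven by the same $B$ as \eqref{eq:main}. We use the following standard consequence of a net argument. A centered Gaussian matrix with at most $m$ rows and columns, whose entries have joint covariance at most $v^2I$, has operator norm at most $Cv\sqrt m$ with probability at least $1-e^{-m}$.

\begin{lemma}\label{lem:rank}
Fix $D',v>0$. Let $W_l=\overline W_l+vN_l$, where $\overline W_l$ is deterministic with $\|\overline W_l\|\le D'\sqrt m$, and the $N_l$ are independent standard Gaussian matrices. There is $\kappa'>0$, independent of $m$ and of the $\overline W_l$, such that $K\succeq\kappa'I$ with probability at least $1-e^{-\kappa'm}$.
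\end{lemma}

\begin{proof}
We show by induction that $K_l=H_l^\top H_l/m$ has eigenvalues bounded above and below. The upper bound follows from the spectral norms.

For $l\ge2$, condition on the earlier layers. The rows of $z_l$ are independent Gaussians with covariance $v^2K_{l-1}$. Their squared means sum to at most $Cm$, so at least half have mean of norm at most $C$. For such a row and a unit vector $q\in\R^n$, consider
\[
\E\min\{1,(q\cdot\varphi(z_{l,j}))^2\}.
\]
It is positive by Assumption~\ref{as:net}. It is continuous in $q$, the mean and the covariance, which range over a compact set with nonsingular covariances. It is therefore bounded below. For $l=1$, apply the same argument to the rows of $W_1$ and the function $x\mapsto q\cdot\varphi(X^\top x)$.

Hoeffding's inequality bounds $q^\top K_lq$ below, except with exponentially small probability. A net of constant size in $q$ finishes the induction step.
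\end{proof}

For constants $D_1,\kappa_0>0$, let $\Good\subset\R^P$ be the set on which
\[
\max_{l\le L+1}\|W_l\|\le D_1\sqrt m,\qquad K\succeq\kappa_0I,\qquad
\beta+|F_0|+|\OU F_0|+\big||\theta|-\sqrt P\big|\le D_1\Lambda .
\]

\begin{lemma}\label{lem:free}
The constants $D_1,\kappa_0$ can be chosen so that the following holds for every admissible $\mu$ and for $\mu=\Normal(0,\Gamma)$. With probability at least $1-2/m$, we have $U_s\in\Good$ for all $s\le m$.
\end{lemma}

\begin{proof}
Enlarge $D$ so that $\Normal(0,\Gamma)$ is admissible, and discard the exceptional event in Definition~\ref{def:adm}. For fixed $s$, we have $U_s=e^{-s}u+N$, where $N\sim\Normal(0,(1-e^{-2s})\Gamma)$ is independent of $u$. The spectral bounds follow. Gaussian concentration and $\Tr\Gamma=P$ give the bound on $|U_s|$.

For $s$ below a small constant $s_0$, each matrix has moved by at most $C\sqrt{s_0m}$ in operator norm. Lemma~\ref{lem:net}(a) then gives $K\succeq I/(2D)$. For $s\ge s_0$, split off from $N$ an independent isotropic Gaussian of variance $(1-e^{-2s_0})/D$. Condition on the rest and apply Lemma~\ref{lem:rank}.

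The head of $U_s$ is $e^{-s}a_1$ plus a Gaussian of bounded covariance that is independent of $a_1$ and the hidden layers. Lemma~\ref{lem:net}(e) and a union bound control $\beta$, $F_0$ and $\OU F_0$.

At a fixed time, these bounds fail with probability at most $Cme^{-\Lambda^2/C}$. Take a union bound over a grid of spacing $P^{-4}$ in $[0,m]$. Except with exponentially small probability, $U$ moves by at most $1$ on every grid interval. By Lemma~\ref{lem:net}, the bounds extend to all times after a change of constants.
\end{proof}

Call $\mu$ \emph{regular} if its free path stays in $\Good$ up to time $m$ with probability at least $1-m^{-1/2}$. We will prove \eqref{eq:bound} for all regular laws.

\subsection{The corrected point}

\begin{lemma}\label{lem:tube}
There is $\kappa>0$ such that, if $|\theta|=\sqrt P$, $U\in\Good$ and $|\theta-U|\le R$, then at $\theta$
\begin{gather*}
\|J\|+\|\nabla^3F\|\le C,\qquad JJ^\top\succeq\kappa I,\qquad\|\nabla^2F\|\le\delta,\\
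|\nabla^2F|+|\nabla\Delta_\Gamma F|\le R^2,\qquad|\Delta_\Gamma F|\le C\Lambda(1+|\theta-U|).
\end{gather*}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:net}(b) gives $\beta\le C\Lambda R=o(R^2)$ in the ball around $U$. The first bound follows from the chain rule. On the sphere, each output coordinate satisfies $\nabla F=\Pi\nabla F_0$ and
\[
\nabla^2F=\Pi\,\nabla^2F_0\,\Pi-\frac{\theta\,\nabla F^\top+\nabla F\,\theta^\top+(\theta\cdot\nabla F_0)\Pi}{P}.
\]
The fraction has operator norm $O(P^{-1/2})$ and Frobenius norm $O(1)$. Lemma~\ref{lem:net}(c) then gives both Hessian bounds.

Take the trace against $\Gamma$ and use $\Tr\Gamma=P$. The difference $\Delta_\Gamma F-\OU F_0$ is a sum of a bounded number of terms. Each contracts $\nabla F_0$ or $\nabla^2F_0$ with the vectors $\theta/\sqrt P$ and $\Gamma\theta/\sqrt P$. By Lemma~\ref{lem:net}(a), this difference and its gradient along the sphere are $O(1)$. Lemma~\ref{lem:net}(d) now bounds $\Delta_\Gamma F$ and its tangential gradient. Its radial derivative is $-2\Delta_\Gamma F/\sqrt P$, by homogeneity.

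Finally, let $q\in\R^n$ be a unit vector. Let $v\in\R^P$ have head $H_Lq/\sqrt m$ and zero hidden layers. Then $|v|\le C$ and $|\theta\cdot v|=|q\cdot F_0(\theta)|\le CR$. Hence
\[
q^\top Jv=q^\top Kq-O(R/\sqrt P)\ge\kappa_0/2,
\]
which bounds $|J^\top q|$ below.
\end{proof}

By homogeneity, these bounds hold up to constants on short chords between such points, so Taylor's formula applies along those chords. Let $Q=\Pi-J^+J$. It is the orthogonal projection onto the tangent space of the level set of $F$ within the sphere, and $I-Q$ has rank $n+1$.

\begin{lemma}\label{lem:ito}
While $\theta$ is within $R$ of a point $U\in\Good$ and $|r|^2\le R$, the drift of $|r|^2$ is at most
\begin{equation}\label{eq:res}
-\kappa b|r|^2+C.
\end{equation}
In the same region, $\Phi=\Phi(\theta)$ satisfies
\begin{equation}\label{eq:dPhi}
\dd\Phi=(-\Phi-J^+g+e)\,\dd s+\sqrt2\,\big(Q\Gamma^{1/2}\dd B+E\,\dd\widehat B\big),
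\end{equation}
where
\[
|g|\le C\Lambda(1+|\theta-U|),\qquad |e|+|E|^2\le CR^4m^{-1/4}(1+b|r|^2).
\]
\end{lemma}

\begin{proof}
We have $|S(r)|^2\le CR$ and $|\alpha^2-1|\le CR/P$. So $M-\Gamma$ has nuclear norm at most $CR$. Put $g_i=\Tr(M\nabla^2F_i)$. Then $g=\Delta_\Gamma F+O(R\delta)$, which gives the bound on $g$.

Since $J\theta=0$, the drift of $|r|^2$ is
\[
-2b|J^\top r|^2+2r\cdot g+2|JA|^2\le-2\kappa b|r|^2+CR^2|r|+C(1+|r|^2).
\]
As $b\ge\sqrt m\ge R^4$, this implies \eqref{eq:res}.

On matrices with $\kappa I\preceq JJ^\top\preceq CI$, the map $J\mapsto J^+$ has first and second derivatives bounded independently of $P$. Lemma~\ref{lem:tube} and the chain rule give
\[
|DJ^+[v]|\le C\delta|v|,\qquad |D^2J^+[v,v]|\le C|v|^2,\qquad \sum_k|\partial_kJ^+|^2+|\Delta_\Gamma J^+|\le CR^4 .
\]
The derivatives of $\Phi$ are
\begin{align*}
D\Phi[v]&=v-J^+Jv-DJ^+[v]\,r,\\
D^2\Phi[v,v]&=-J^+\nabla^2F[v,v]-2DJ^+[v]\,Jv-D^2J^+[v,v]\,r .
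\end{align*}
We apply It\^o's formula term by term.
\begin{itemize}
\item The map $\Phi$ is homogeneous of degree one, so the drift $-\theta$ contributes $-\Phi$.
\item Since $(I-J^+J)J^\top=0$, the drift $-bJ^\top r$ contributes $O(\delta b|r|^2)$.
\item Contracted with $M$, the three terms of $D^2\Phi$ contribute $-J^+g$, $O(\delta R)$ and $O(R^4|r|)$. For the middle term, the contraction is a sum over $i\le n$ of the $i$-th column of $DJ^+[M\nabla F_i]$, and $\|M\|\le CR$.
\item The noise coefficient, divided by $\sqrt2$, is $\alpha[Q\Gamma^{1/2},0]-DJ^+[A\,\cdot\,]r$. Hence $|E|^2\le CR^2/P+CR^5|r|^2$.
\end{itemize}
The claim follows from $|r|\le m^{-1/4}(1+b|r|^2)$ and $|r|^2\le m^{-1/2}b|r|^2$.
\end{proof}

The drift $J^+g$ is not small. However, it is normal to the level set, and the normal components of the displacements below are controlled by the constraint $F\approx y$.

\begin{lemma}[A run tracks its free path]\label{lem:track}
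Let $\mu$ be regular and put $Z=|\Phi-U|^2+|r|^2$. Let $\zeta_0$ be the first time that $U\notin\Good$ or $Z\ge R$. Then
\[
\Pr(\zeta_0\le\sqrt R)\le R^{-1/3},\qquad \E[Z_s;s<\zeta_0]\le C\Lambda^4 .
\]
Before $\zeta_0$ we have $|\theta-U|^2\le CZ$.
\end{lemma}

\begin{proof}
If $u\in\Good$, then $|\theta_0-u|^2+Z_0\le C\Lambda^2$. Put $\xi=\theta-U$ and $Y=\Phi-U=\xi-J^+r$. Wherever Lemma~\ref{lem:tube} applies, $|\xi|^2\le CZ$. By continuity, $|\xi|\le C\sqrt R<R$ until $\zeta_0$, so Lemma~\ref{lem:ito} applies until then.

The identity $2\theta\cdot\xi=P-|U|^2+|\xi|^2$ shows that the radial part of $\xi$ has size $O(\Lambda)$. Taylor's formula for $F_0$ therefore gives
\[
JY=J\xi-r=y-F_0(U)+O(\delta R+\Lambda)=O(\Lambda).
\]
It follows that
\[
2|Y\cdot J^+g|\le C\Lambda^2(1+|Y|+|r|)\le|Y|^2+|r|^2+C\Lambda^4 .
\]
Also $|(Q-I)\Gamma^{1/2}|^2\le C$. By \eqref{eq:dPhi}, the drift of $|Y|^2$ is at most
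\[
-|Y|^2+|r|^2+\epsilon_mb|r|^2+C\Lambda^4 .
\]
Adding \eqref{eq:res}, the drift of $Z$ is at most $-Z+C\Lambda^4$. Now apply \eqref{eq:stop}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Define a \emph{reference run} $\theta'$ with initial law $\Normal(0,\Gamma)$ and constant inverse temperature $b_*$. Let $\nu$ be the law of its direction after $\sqrt R=m^{2c}$ units of clock. The bound on the loss under $\nu$ follows from \eqref{eq:res}, \eqref{eq:stop} and Lemma~\ref{lem:track}.

Let $\theta$ be a run with regular $\mu$, and put
\[
\bar s=s(t),\qquad s_1=\log(1+\Wass(\mu)),\qquad \epsilon=e^{12}\max\{1,\gamma_{t_0}/\gamma_*\}\,e^{-4\lambda_e(t-t_0)}.
\]
We may assume $\bar s\ge s_1+2$ and $\epsilon\le1/10$, since otherwise \eqref{eq:bound} is trivial for large $C$. The interval $[t-3/\lambda_e,t]$ then lies in the current phase. By \eqref{eq:clock}, it takes at least two units of clock, and
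\begin{equation}\label{eq:mismatch}
|b(s)/b_*-1|\le\epsilon\qquad\text{for }\bar s-2\le s\le\bar s .
\end{equation}

\paragraph{Step 1: the runs approach each other.} Start the reference run at clock time $\bar s-\sqrt R\le0$, so that its direction at $\bar s$ has law $\nu$. Its free path $U'$ is stationary. Using independent extra randomness, couple $u$ optimally with $U'_0\sim\Normal(0,\Gamma)$. After time $0$, drive both runs by the same $\widehat B$. Then $U_s-U'_s=e^{-s}(u-U_0')$, so $\E|U_{s_1}-U_{s_1}'|^2\le1$.

Write
\[
\xi=\theta-\theta',\qquad Y=\Phi(\theta)-\Phi(\theta'),\qquad V=|Y|^2,\qquad\rho^2=|r|^2+|r'|^2 .
\]
Discard the paths on which either run has reached its time $\zeta_0$ by $s_1$. By Lemma~\ref{lem:track}, they have probability at most $2R^{-1/3}$. On the remaining paths, $V+\rho^2$ has expectation at most $C\Lambda^4$ at time $s_1$.

Let $\zeta$ be the first time $s\ge s_1$ at which $V+\rho^2\ge R$, or at which $\theta$ reaches its time $\zeta_0$. Set $\zeta=s_1$ on discarded paths, and write $\E'[f_s]=\E[f_s;s<\zeta]$. Before $\zeta$, continuity shows that $|\xi|^2\le C(V+\rho^2)$ and that both points are within $C\sqrt R$ of $U\in\Good$. So Lemma~\ref{lem:ito} applies to both.

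\paragraph{Step 2: contraction on $[s_1,\bar s-1]$.} The vector $Y$ is nearly tangent to both level sets. Indeed,
\[
JY=(J\xi-r+r')+(J-J')J'^+r',\qquad \theta'\cdot Y=-\tfrac12|\xi|^2+\xi\cdot J^+r,
\]
and analogous identities hold with the runs exchanged. Taylor's formula gives
\begin{equation}\label{eq:tangent}
|(I-Q)Y|+|(I-Q')Y|\le C\delta(V+\rho^2).
\end{equation}
Hence $|Y\cdot J^+g|+|Y\cdot J'^+g'|\le C\delta R^3$. Also $|Q-Q'|\le C\delta|\xi|$. By \eqref{eq:dPhi}, the drift of $V$ is at most
\begin{equation}\label{eq:contract}
-2V+\epsilon_m\big(1+b|r|^2+b_*|r'|^2\big).
\end{equation}
By \eqref{eq:res}, the process $Z=V+(2\epsilon_m/\kappa)\rho^2$ has drift at most $-2Z+C\epsilon_m$. Therefore
\begin{equation}\label{eq:V1}
\E'V_{\bar s-1}\le C\Lambda^4e^{-2(\bar s-s_1)}+C\epsilon_m .
\end{equation}

\paragraph{Step 3: steering along the level set.} From time $\bar s-1$, add a drift $\omega$ to the reference run, and switch it off at $\zeta$. Primes, and the quantities $\xi,Y,V,\rho,\zeta$, now refer to the steered process. Put
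\[
N=\min\{1/\epsilon,R\},\qquad h=N/b_*,\qquad \tau=\bar s-s .
\]
For $h\le\tau\le1$, take $\omega=2Q'Y/\tau$. Since $J'\omega=0$, the bound \eqref{eq:res} is unchanged. Applying it from time $\bar s-2$ and using \eqref{eq:mismatch}, we get
\begin{equation}\label{eq:rho}
\E'\rho_s^2\le Re^{-\kappa b_*/2}+C/b_*\le C/b_*\qquad(h\le\tau\le1).
\end{equation}
The same bound holds for $\E'|r_s|^2$ up to time $\bar s$.

The steering adds to the drift of $V$ the term
\[
-2Y\cdot\big(\omega-DJ'^+[\omega]r'\big)\le-\frac4\tau|Q'Y|^2+\frac{C\delta\sqrt R}{\tau}V\le-\frac{3V}\tau+\epsilon_mb_*\rho^2 .
\]
Here we used $1/\tau\le b_*$, and $V-|Q'Y|^2\le C\delta^2R(V+\rho^2)$ from \eqref{eq:tangent}. Together with \eqref{eq:contract}, this shows that $V/\tau$ has drift at most
\[
-\frac{2V}{\tau^2}+\frac{C\epsilon_m(1+b_*\rho^2)}{\tau}.
\]
Integrating and using \eqref{eq:rho},
\begin{equation}\label{eq:v}
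\frac{\E'V_{\bar s-h}}h+2\int_{\bar s-1}^{\bar s-h}\frac{\E'V_s}{\tau^2}\,\dd s\le v:=\E'V_{\bar s-1}+C\epsilon_m\log b_* .
\end{equation}
So this step contributes at most $2v$ to $\E\int|\omega|^2\dd s$. Moreover,
\begin{equation}\label{eq:xi}
\E'|\xi_{\bar s-h}|^2\le Ch\,(v+1/N).
\end{equation}

\paragraph{Step 4: exact meeting.} For $0<\tau\le h$, take
\[
\omega=(b_*-b)J'^\top r'+2\Pi'\xi/\tau .
\]
Both runs now have inverse temperature $b$. Taylor's formula gives
\[
\xi\cdot(J^\top r-J'^\top r')\ge|r-r'|^2-C\delta\sqrt R\,|\xi|^2 .
\]
We also have $|\Pi'\xi|^2=|\xi|^2-|\xi|^4/(4P)$. Finally, $|A-A'|\le C|\xi|$, because $\Pi\Gamma^{1/2}$ and $J^\top S(r)$ change by $O(|\xi|)$ and $|\alpha-\alpha'|\le C\sqrt R\,|\xi|/P$. The drift of $|\xi|^2$ is therefore at most
\[
\Big(-\frac{4-o(1)}\tau+Cb_*\delta\sqrt R+C\Big)|\xi|^2\le-\frac3\tau|\xi|^2,
\]
since $b_*\tau\le R$, $\delta R^{3/2}\to0$ and $h\to0$. Thus
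\[
\E'|\xi_s|^2\le(\tau/h)^3\,\E'|\xi_{\bar s-h}|^2 .
\]
By \eqref{eq:xi}, the second part of $\omega$ contributes at most $C(v+1/N)$ to $\E\int|\omega|^2\dd s$. For the first part, use \eqref{eq:mismatch} and $|r'|\le|r|+C|\xi|$. Its contribution is at most
\[
C\epsilon^2b_*^2h\Big(\frac1{b_*}+h\Big(v+\frac1N\Big)\Big)\le C\epsilon^2(N+N^2v)\le C(\epsilon+v).
\]
The total cost is finite, so the steered process extends continuously to $\bar s$. By Fatou's lemma, $\xi_{\bar s}=0$ almost surely on $\{\zeta>\bar s\}$.

\paragraph{Step 5: conclusion.} In Steps 2 and 3, $V+\rho^2$ has drift at most $C$. In Step 4 it is comparable to $|\xi|^2+|r|^2$, which also has drift at most $C$. By \eqref{eq:stop} and Lemma~\ref{lem:track},
\[
\Pr(\zeta\le\bar s)\le CR^{-1/3}.
\]
The drift $\omega$ is tangent to the sphere at $\theta'$, and $M'\succeq\Pi'/C$ before $\zeta$. So $\omega=\sqrt2A'f$ for an adapted process $f$ with $|f|\le C|\omega|$. The steered process is the original reference run, driven by $\widehat B+\int f\,\dd s$.

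The law of a Brownian motion with adapted drift $f$ has relative entropy at most $\frac12\E\int|f|^2\dd s$ with respect to Wiener measure \citep{lehec}. Apply this conditionally on the past at time $\bar s-1$. Data processing and Pinsker's inequality give
\[
\dTV(\bw_t,\nu)\le\Pr(\zeta\le\bar s)+C\sqrt{v+\epsilon+1/R}.
\]
Insert \eqref{eq:V1} and \eqref{eq:v}. Since $\epsilon_m\log b_*\le1/R$, the right side is at most
\[
C\Lambda^2e^{-(\bar s-s_1)}+C\sqrt\epsilon+CR^{-1/3}.
\]
For large $m$ we have $CR^{-1/3}\le m^{-c}$, which proves \eqref{eq:bound}. \qed

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
Put $t_1=R^{1/3}/\lambda_e$. By \eqref{eq:clock} and \eqref{eq:range},
\[
\lambda_et-\tfrac14\log\max\{1,\gamma_0/\gamma_*\}\le s(t)\le\lambda_et+m^c .
\]
For $T\le t\le t_1+1/\lambda_e$, the claim follows by applying Theorem~\ref{thm:main} to each run, with $\Wass(\mu)\le3\sqrt P$.

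Now let $t$ be larger. Both runs satisfy $|\gamma_x/\gamma_*-1|\le\exp(2m^c-4\lambda_ex)$, and their clocks have speed $\lambda_e\gamma_*/\gamma_x$. So there is $t_1'$ within $1/\lambda_e$ of $t_1$ such that
\[
s'(t)-s'(t_1')=s(t)-s(t_1).
\]
The laws of $\bw_{t_1}$ and $\bw'_{t_1'}$ are each within $(1+o(1))m^{-c}$ of $\nu$. From these times on, compare each run with the solution of \eqref{eq:main} at constant $b_*$. On the whole sphere, $|J^\top r|$ and $1/\alpha$ are at most $m^C$. The relative entropy of each comparison is therefore at most
\[
m^C\int(b-b_*)^2\,\dd s\le m^C\exp(6R^{1/4}-8R^{1/3})=o(m^{-2c}).
\]
The two comparison processes apply the same Markov kernel, which cannot increase total variation. This proves the bound for all $t\ge T$.

Outputs are functions of the direction. If $\eta$, $\lambda$ and the initial norms agree, then $|w_t|=|w_t'|$ is deterministic. The bound then holds for $w_t$ and $w_t'$ themselves, and fine-tuning is another common Markov kernel.
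\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
By Lemma~\ref{lem:free} and Markov's inequality, the point mass at $u$ is regular for all $u$ outside a set of $\mu$-measure $2m^{-1/2}$. Fix such a $u$. It lies in $\Good$, so its point mass has $\Wass\le3\sqrt P$. The upper bound follows from \eqref{eq:bound}.

For the lower bound, suppose $e^{-s}\sqrt P\ge\Lambda^3$, and consider the statistic $\theta\cdot u/|u|$. Along the free path from $u$, it has mean $e^{-s}|u|\ge(1-o(1))\Lambda^3$ and variance at most $D$. Along the free path of the reference run, it has mean zero and variance at most $D$. By Lemma~\ref{lem:track}, each run is within $\Lambda^3/4$ of its free path with probability $1-o(1)$. So the event $\{\theta\cdot u/|u|\ge\Lambda^3/2\}$ has probability $1-o(1)$ for the run from $u$, and $o(1)$ under $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:function}]
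Fix a measurable set $\mathcal A$ of directions, and let $q(u)=\Pr(\bw_t^u\in\mathcal A)$. Let $q_0$ be a median of $q$ under $\Normal(0,\Gamma)$. Split $\R^P$ into two sets of measure $1/2$, with $q\ge q_0$ on one and $q\le q_0$ on the other. Let $\mu_+$ and $\mu_-$ be the conditional laws.

Both have density at most $2$, so they are regular by Lemma~\ref{lem:free}. The inequality of \citet{tal}, after a linear change of variables, states that
\[
\Wass(\mu)^2\le2\|\Gamma\|\,\mathrm{KL}\big(\mu\,\|\,\Normal(0,\Gamma)\big).
\]
Hence $\Wass(\mu_\pm)\le C$. By \eqref{eq:bound},
\[
|\E_{\mu_\pm}q-\nu(\mathcal A)|\le e_t:=C\Lambda^2e^{-\lambda_et}+m^{-c}.
\]
The median lies between these two means, so $|q_0-\nu(\mathcal A)|\le e_t$. Also
\[
\E|q-q_0|=\tfrac12\big(\E_{\mu_+}q-\E_{\mu_-}q\big)\le e_t .
\]
Thus $\E|q-\nu(\mathcal A)|\le2e_t$. Sum over the $k$ level sets of $\chi$ and divide by two.
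\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:step}]
Let $k=\log P$ and $t_0=1/\lambda_e$. In the first phase, $\gamma$ increases from $\gamma_*/k^2$ toward $\gamma_*/k$. So $b\ge b_*/k\ge\sqrt m$, and \eqref{eq:clock} gives $s(t_0)\ge k\lambda_et_0=\log P$. Restoring $\eta$ multiplies $\gamma$ by $k^2$, so $\gamma_{t_0}\le k\gamma_*$.

At $t=t_0+(\log k)/\lambda_e$ we have $s(t)=O(\log P)\le m^{2c}$. For a regular point mass, \eqref{eq:bound} is at most
\[
C\Lambda^2P^{-1/2}+Ck^{-3/2}+m^{-c},
\]
which tends to zero.
\end{proof}

\end{document}
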